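# A short proof of the separation theorem for the matchable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cunningham and Green-Krótki gave a polynomial-time combinatorial algorithm that, for a point of the unit cube, finds a most-violated inequality in the Balas–Pulleyblank description of the matchable set polytope. They also gave a min–max formula for the violation. We give short proofs of both results and of the accompanying discreteness theorems. Among the inequalities tight at a given matchable set, a most-violated one is found by one minimum cut. A three-step loop, which calls a standard matching algorithm, supplies enough matchable sets to try. The resulting algorithm is strongly polynomial.

*Keywords:* Matching; Matchable set; Polyhedra; Separation algorithm; Fractional vertex cover

## 1. Introduction

Let $G=(V,E)$ be a graph with $n\geq 1$ vertices. A subset of $V$ is *matchable* if it is the set of vertices covered by some matching. The *matchable set polytope* $Q$ is the convex hull of the incidence vectors of these sets. Cunningham and Green-Krótki (1994) solved the separation problem for $Q$ by a combinatorial algorithm, and deduced a min–max theorem from it. The purpose of this paper is to prove their results more simply.

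We write $\chi^T$ for the incidence vector of $T$, $x(T)$ for $\sum_{v\in T}x_v$, $cx$ for the inner product, and $\triangle$ for symmetric difference. A set *misses* the vertices that it does not contain.

Let $B\subseteq V$, let $A_1,\dots,A_k$ ($k\ge 0$) be the vertex-sets of some of the odd components of $G-B$, and let $A$ be their union. The corresponding *Balas–Pulleyblank inequality* is

$$x(A)-x(B)\leq\sum_{i=1}^k(|A_i|-1).\tag{1.1}$$

It is valid for $Q$, because a matching that covers all of $A_i$ has an edge from $A_i$ to $B$. Its *coefficient vector* is $\chi^A-\chi^B$, and its *violation* at $x$ is the left side minus the right side.

**Theorem 1.2** (Balas and Pulleyblank, 1989). *$Q$ consists of the points of $[0,1]^V$ that satisfy all the inequalities* (1.1).

The next three theorems are due to Cunningham and Green-Krótki, and we keep their numbering.

**Theorem 1.3.** *For every $x\in[0,1]^V$,*

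$$\max\{y(V): y\in Q,\ y\leq x\}=\min\Big\{\sum_{i=1}^k(|A_i|-1)+x(B)+x(V\setminus A)\Big\},$$

*where the minimum ranges over all $B,A_1,\dots,A_k$ as in* (1.1).

The expression being minimized is $x(V)$ minus the violation of (1.1), so Theorem 1.2 is a consequence. The case $x=\chi^V$ is the Tutte–Berge formula.

Let $P\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of matchings, and let $M$ be the vertex–edge incidence matrix of $G$, so that $Q=\{Mz:z\in P\}$. Let $\Gamma(x)$ be the set of integer combinations of $1$ and the components of $x$.

**Theorem 1.4.** *The maximum in Theorem* 1.3 *is attained by some $y\in\Gamma(x)^V$.*

**Theorem 1.5.** *Every $y\in Q$ equals $Mz$ for some $z\in P$ with $2z\in\Gamma(y)^E$.*

Their main result is the following theorem, with "polynomial" in place of "strongly polynomial".

**Theorem 1.6.** *There is a strongly polynomial combinatorial algorithm that, given $G$ and a rational $x\in[0,1]^V$, finds an inequality* (1.1) *of maximum violation at $x$.*

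This solves the separation problem. A point outside $[0,1]^V$ violates a bound, and a point inside belongs to $Q$ exactly when the maximum violation is zero.

The original proof develops a fractional blossom algorithm, with three kinds of augmenting path, shrinking and expansion of odd sets, and scaling. Cunningham and Geelen (1997) later obtained a strongly polynomial separation algorithm from their theory of weighted path-matchings, and Zhang (2003) treated separation for degree sequences of $b$-matchings. Matchable sets form a delta-matroid (Bouchet, 1989), so one can also separate over $Q$ by bisubmodular function minimization. Combinatorial algorithms for that problem were given by Fujishige and Iwata (2006) and, with a strongly polynomial bound, by McCormick and Fujishige (2010). Thus our contribution is the simplicity of the argument, rather than strong polynomiality itself.

We assume none of these results, nor the Tutte–Berge formula, nor a linear description of $P$. The proofs of Theorems 1.2–1.6 rest on three standard facts; see Schrijver (2003).

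(i) A bilinear function on a product of two polytopes satisfies $\max\min=\min\max$.

(ii) In a bipartite graph with non-negative vertex weights, some minimum-weight fractional vertex cover is $\{0,1\}$-valued. It is found by one minimum cut computation, in strongly polynomial time.

(iii) A maximum-weight matching can be found combinatorially in strongly polynomial time (Edmonds, 1965).

Fact (iii) is used only in the algorithm. It serves to recognize matchable sets and to optimize over $Q$, which Cunningham and Green-Krótki already note to be easy.

Our approach is as follows. The weight vectors for which a given matchable set $T$ is optimal are described by inequalities in two variables each. Hence finding a most-violated inequality that is tight at $T$ is a fractional vertex cover problem. A minimal half-integral cover always yields an inequality (1.1), and this proves Theorem 1.3 (Sections 2 and 3). For the algorithm we only need a short list of matchable sets, one of which is tight for a most-violated inequality (Section 4). Section 5, on which the main proof does not depend, treats discreteness and running time.

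Several ingredients are borrowed. Lemma 2.1 is the usual exchange property of matchable sets. Lemma 2.2 adapts the standard proof of the lemma of Gallai (1963), and the estimate in Section 4 is the perceptron argument of Novikoff (1962). Searching near each member of an approximate packing is the plan of the minimum cut algorithms of Karger (2000) and Thorup (2007). Other ways of turning approximate solutions into exact ones were given by Narayanan (1995) for polymatroid membership and by Dadush et al. (2018) for submodular minimization.

## 2. Sufficient conditions for a Balas–Pulleyblank inequality

For $c\in\mathbb R^V$, let $w(c)$ be the maximum of $c(T)$ over matchable sets $T$. A matchable set attaining it is *$c$-optimal*. In this section we give a condition under which the valid inequality $cx\le w(c)$ has the form (1.1).

The *exchange graph* $H_T$ of a matchable set $T$ has vertex-set $V$. Its edges are the pairs $e=\{u,v\}$ of distinct vertices for which $T\triangle e$ is matchable.

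**Lemma 2.1.** *If $T$ and $T'$ are matchable, then $T\triangle T'$ can be partitioned into edges of $H_T$. Moreover:*

(a) *$T$ is $c$-optimal if and only if $c(T\triangle e)\le c(T)$ for every edge $e$ of $H_T$;*

(b) *if $T$ and $T'$ are both $c$-optimal, then so is $T\triangle e$ for every edge $e$ of the partition.*

**Proof.** Let $R,R'$ be matchings with vertex-sets $T,T'$. The ends of the path components of $R\triangle R'$ partition $T\triangle T'$ into pairs. Switching $R$ along one path shows that the pair of its ends is an edge of $H_T$. Summing over these pairs gives
$$c(T')-c(T)=\sum_e\big(c(T\triangle e)-c(T)\big),$$
from which (a) and (b) follow. □

**Lemma 2.2.** *Let $c=\chi^A-\chi^B$, where $A,B\subseteq V$ are disjoint. Suppose that every vertex outside $B$ is missed by some $c$-optimal set. Then $A$ is a union of odd components $A_1,\dots,A_k$ of $G-B$, and $w(c)=\sum_i(|A_i|-1)$.*

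**Proof.** We first show that a missed vertex of $A$ can be moved along any edge of $G-B$.

(2.3) *If $T$ is $c$-optimal, $u\in A\setminus T$, and $uv$ is an edge of $G-B$, then $v\in A\cap T$ and $T\triangle\{u,v\}$ is $c$-optimal.*

Since $c_u+c_v>0$, no $c$-optimal set misses both $u$ and $v$. In particular, $v\in T$. Apply Lemma 2.1(b) to $T$ and a $c$-optimal set missing $v$. This gives a $c$-optimal set $T\triangle\{v,t\}$. It misses $v$, so it contains $u$, and therefore $t=u$. Comparing its weight with that of $T$ gives $c_v=c_u=1$. This proves (2.3).

Every vertex of $A$ is missed by some $c$-optimal set, so (2.3) shows that $A$ is a union of components $A_i$ of $G-B$. No $c$-optimal set misses two vertices of the same $A_i$. Otherwise we could use (2.3) to move one of them along a path in $A_i$ until it had a missed neighbour in $A_i$, which (2.3) forbids.

Deleting from a matching the edges that meet $B$ does not decrease the weight of its vertex-set. Hence, for each $i$, some $c$-optimal set is disjoint from $B$ and misses a vertex of $A_i$. The other vertices of $A_i$ are then matched among themselves, so $|A_i|$ is odd. It follows that a $c$-optimal set disjoint from $B$ misses exactly one vertex of every $A_i$. Its weight is $\sum_i(|A_i|-1)$. □

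## 3. Fractional covers

From now on fix $x\in[0,1]^V$, and put
$$g(c)=cx-w(c),\qquad \mu=\max\{g(c):c\in[-1,1]^V\}.$$
In this section we maximize $g$ over those $c$ for which a given set $T$ is optimal, and deduce the min–max theorem.

A *cover* of a graph assigns to each vertex $v$ a number $p_v\in[0,1]$ so that $p_u+p_v\ge1$ for every edge $uv$.

**Lemma 3.1** (Nemhauser and Trotter, 1975). *For any graph with vertex weights $a\geq0$, one minimum cut computation finds a $\{0,\frac12,1\}$-valued cover that minimizes $ap$ over all covers $p$.*

**Proof.** Form a bipartite graph with two vertices $v',v''$ of weight $a_v$ for each vertex $v$, and edges $u'v''$, $v'u''$ for each edge $uv$. Every cover $p$ gives a cover of the new graph of weight $2ap$. Take a minimum-weight $\{0,1\}$-valued cover $q$ of the new graph, by (ii), and put $p_v=\frac12(q_{v'}+q_{v''})$. □

**Algorithm Cover.** The input is a matchable set $T$. Put $a_v=|x_v-\chi^T_v|$, and find a $\{0,\frac12,1\}$-valued cover $p$ of $H_T$ minimizing $ap$. While some $p_v$ can be lowered by $\frac12$ so that $p$ remains a cover, lower it. (This happens at most $2n$ times.) Return the vector $c$ given by

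$$c_v=2p_v-1\quad(v\in T),\qquad c_v=1-2p_v\quad(v\notin T).\tag{3.2}$$

**Lemma 3.3.** *Cover returns the coefficient vector of an inequality* (1.1). *The violation of this inequality is at least $g(c)$ for every $c\in[-1,1]^V$ such that $T$ is $c$-optimal.*

**Proof.** Formula (3.2) is a bijection between vectors $p\in[0,1]^V$ and vectors $c\in[-1,1]^V$. Under it,
$$c(T)-c(T\triangle\{u,v\})=2(p_u+p_v-1),\qquad cx-c(T)=a(V)-2ap .$$
By Lemma 2.1(a), $T$ is $c$-optimal exactly when $p$ is a cover of $H_T$, and in that case $g(c)=a(V)-2ap$. Lowering $p$ does not increase $ap$. So the returned vector maximizes $g$ among the vectors in question.

It remains to check that the returned $c\in\{0,\pm1\}^V$ satisfies the hypothesis of Lemma 2.2, for then $g(c)$ is the violation of an inequality (1.1). Let $c_v\geq0$. If $v\notin T$, then $T$ itself misses $v$. If $v\in T$, then $p_v\ge\frac12$. Since $p_v$ cannot be lowered, some edge $uv$ of $H_T$ has $p_u+p_v=1$. Then $T\triangle\{u,v\}$ is $c$-optimal and misses $v$. □

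**Proof of Theorem 1.3.** If $y\in Q$ and $y\le x$, then validity of (1.1) gives
$$y(V)\le\sum_i(|A_i|-1)+y(B)+y(V\setminus A)\le\sum_i(|A_i|-1)+x(B)+x(V\setminus A).$$
So it suffices to show that each side of the theorem has a solution at least as good as $x(V)-\mu$.

For the right side, choose $c\in[-1,1]^V$ with $g(c)=\mu$, and apply Lemma 3.3 to a $c$-optimal set. This gives an inequality (1.1) with violation at least $\mu$.

For the left side, (i) gives
$$\mu=\max_{c\in[-1,1]^V}\ \min_{y\in Q}\ c(x-y)=\min_{y\in Q}\|x-y\|_1 .$$
Among the minimizers choose $y$ with $y(V)$ least. Suppose that $y_v>x_v$ for some $v$. Then $y_v>0$, so some matching in a convex representation of $y$ contains an edge $uv$. Shifting a small weight $\varepsilon>0$ to the same matching without $uv$ gives $y-\varepsilon\chi^{\{u,v\}}\in Q$. This point is no farther from $x$, contrary to the choice of $y$. Hence $y\le x$ and $y(V)=x(V)-\mu$. □

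The proof also shows that $\mu$ is the maximum violation. Let $c^*\in\{0,\pm1\}^V$ be the coefficient vector of a most-violated inequality. Validity of that inequality gives $g(c^*)\ge\mu$, so $g(c^*)=\mu$.

## 4. The separation algorithm

By Lemma 3.3, Cover returns a most-violated inequality whenever its input is $c^*$-optimal. The following loop meets such a set without knowing $c^*$.

**Algorithm Separate.** Start with $c=0$, and perform the following steps $n^2+1$ times.

(4.1) Find a $c$-optimal set $T$, by computing a maximum-weight matching for the edge weights $c_u+c_v$.

(4.2) Apply Cover to $T$, and record the inequality.

(4.3) Add $(x-\chi^T)/n$ to $c$, and truncate each component to the interval $[-1,1]$.

Output a recorded inequality of largest violation.

**Proof of Theorem 1.6.** Consider an iteration in which $T$ is not $c^*$-optimal, and put $h=x-\chi^T$. Since $c^*$ is integral, $c^*(T)\le w(c^*)-1$, and so $c^*h\ge\mu+1$. On the other hand, $ch=g(c)\le\mu$. As $\|h\|_2^2\le n$, we obtain
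$$\Big\|c+\frac hn-c^*\Big\|_2^2=\|c-c^*\|_2^2-\frac2n(c^*-c)h+\frac{\|h\|_2^2}{n^2}\le\|c-c^*\|_2^2-\frac1n .$$
Truncation does not increase the distance to $c^*$. Initially $\|c-c^*\|_2^2\le n$, so this decrease cannot occur $n^2+1$ times in succession. Hence some $T$ is $c^*$-optimal, and the output is correct.

Each iteration requires one weighted matching computation, $\binom n2$ perfect matching tests to construct $H_T$, and one minimum cut. Throughout, $nc_v=ix_v+j$ for integers $i,j$ of absolute value $O(n^2)$. So the algorithm is strongly polynomial. □

## 5. Discreteness and running time

The proofs of the min–max theorem and of the separation algorithm are now complete. We turn to the two discreteness theorems, which follow from one lemma.

**Lemma 5.1.** *Let $\Gamma=\Gamma(x)$. If $z$ is an extreme point of $\{z\in P:Mz\le x\}$, then $Mz\in\Gamma^V$ and $2z\in\Gamma^E$.*

**Proof.** Write $z$ as a convex combination of matchings with positive coefficients. Fix one of them, $R$, with vertex-set $T$. For each other matching $R'$ in the combination and each component $K$ of $R\triangle R'$, consider
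$$d=\chi^{R\triangle K}-\chi^R=\chi^{R'}-\chi^{R'\triangle K}.$$
The two expressions show that $z\pm\varepsilon d\in P$ for small $\varepsilon>0$. By convexity, the same holds for every vector in the span of these vectors. The span contains $z-\chi^R$. Choose a basis $d_1,\dots,d_r$ from among the vectors $d$, and write $z=\chi^R+\sum_j\lambda_jd_j$.

Put $y=Mz$ and $W=\{v:y_v=x_v\}$. Since $z$ is extreme, the restrictions of $Md_1,\dots,Md_r$ to $W$ are linearly independent. In particular, each $d_j$ comes from a path. Let $F$ be the graph on $V$ whose $j$th edge joins the ends of that path. The non-zero entries of $Md_j$ are at these ends, and equal $-1$ in $T$ and $+1$ outside $T$. Hence the sum of the $\lambda_j$ over the edges of $F$ at $v$ is $|y_v-\chi^T_v|$, which lies in $\Gamma$ when $v\in W$.

By independence, $F$ has no even cycle, and no component of $F$ has more edges than it has vertices in $W$. So each component is either a tree with at most one vertex outside $W$, or lies in $W$ and has exactly one cycle, which is odd. Successively removing leaves that belong to $W$ shows that $\lambda_j\in\Gamma$ for every edge not on a cycle. An alternating sum around each cycle then gives $2\lambda_j\in\Gamma$ for the remaining edges. Thus $2z\in\Gamma^E$. Every vertex lies in $W$ or in a tree component, so $y\in\Gamma^V$. □

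To obtain Theorem 1.4, choose an extreme point that maximizes $z(E)$. To obtain Theorem 1.5, do the same with $x=y$; the maximizer then satisfies $Mz=y$.

Next we count arithmetic operations. A weighted matching and a minimum cut each take time $O(n^3)$ (see Schrijver, 2003). The graph $H_T$ can be built within the same bound, as follows. Form $G'$ by attaching a new leaf $v'$ to each $v\notin T$, and put $v'=v$ for $v\in T$. Then $G'$ has a perfect matching, and $uv$ is an edge of $H_T$ exactly when some maximum matching of $G'-u'$ misses $v'$. Given a maximum matching, one search of Edmonds' cardinality algorithm finds all such vertices in time $O(n^2)$. So Cover takes time $O(n^3)$, and Separate takes time $O(n^5)$.

A shorter list of sets gives a better bound. Let $f$ be the number of vertices with $0<x_v<1$, let $N=3f+1$, and let $b$ be obtained by rounding each component of $Nx$ to a nearest integer. Then $\|b-Nx\|_1\le f/2$. The next proof uses the dimension count of the Shapley–Folkman lemma.

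**Lemma 5.2.** *If the matchable sets $T_1,\dots,T_N$ minimize $\|b-\sum_i\chi^{T_i}\|_1$, then one of them is $c^*$-optimal.*

**Proof.** Take $y\in Q$ with $\|x-y\|_1=\mu$. Consider the polytope of all $(y^1,\dots,y^N)\in Q^N$ such that $\sum_iy^i_v=Ny_v$ whenever $0<x_v<1$. The function $\|Nx-\sum_iy^i\|_1$ is affine on this polytope and equals $N\mu$ at $(y,\dots,y)$. Choose an extreme point at which it is at most $N\mu$.

Let $F_i$ be the smallest face of $Q$ containing $y^i$. Only $f$ equations were imposed, so $\sum_i\dim F_i\le f$. Let $\chi^{S_i}$ be a vertex of $F_i$. By Lemma 2.1(b), the span of $F_i-\chi^{S_i}$ has a basis of vectors with two non-zero entries each. Hence $y^i$ and $\chi^{S_i}$ differ in at most $2\dim F_i$ components, and $\|Nx-\sum_i\chi^{S_i}\|_1\le N\mu+2f$. The choice of the $T_i$ now gives
$$\sum_ic^*(x-\chi^{T_i})\le\Big\|Nx-\sum_i\chi^{T_i}\Big\|_1\le N\mu+2f+2\|b-Nx\|_1<N(\mu+1).$$
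So some term on the left is less than $\mu+1$. As in Section 4, the corresponding $T_i$ is $c^*$-optimal. □

To find these sets, take $N$ disjoint copies of $G$, and for each $v$ add $N-b_v$ new vertices adjacent to all copies of $v$. Given matchings in the copies with vertex-sets $T_1,\dots,T_N$, the best extension by new edges misses exactly $\|b-\sum_i\chi^{T_i}\|_1$ vertices. So one maximum matching supplies the list. The graph has $O(n^2)$ vertices and $O(Nn^2)$ edges, and the algorithm of Micali and Vazirani (1980) takes time $O(\sqrt{n^2}\cdot Nn^2)$. Applying Cover to each $T_i$ then finds a most-violated inequality, in total time $O((f+1)n^3)$, which is $O(n^4)$.

The bound of Cunningham and Green-Krótki is $O(n^3L)$, where $L=\lfloor\log_2(D+1)\rfloor$ and $D$ is either the product or the least common multiple of the denominators of $x$. For the product, $L\ge\max(f,1)$, so our bound is at least as good. For the least common multiple, $L$ can be much smaller than $f$, and theirs is then better. Their algorithm also returns optimal vectors $y$ and $z$ as a by-product. Ours returns only the inequality and its violation, which is what the separation problem requires.
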